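# A compact formulation with gap two for metric capacitated dispersion, and the limits of capacity-independent relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landete, Peiró and Yaman compared three families of formulations for the capacitated dispersion problem. We show that their LP bounds can exceed the optimal value by a factor of $n/8$, even for $n$ points on a line. We give a polynomial-size formulation that dominates all three families and whose LP bound is at most twice the optimal value on metric instances. We then consider linear and semidefinite relaxations in which the capacities enter only through the demand constraint. For these, any fixed factor below 2 requires size $2^{n^{\Omega(1)}}$ in the worst case, already in the rectilinear plane. In the Euclidean plane, the same holds for any fixed factor below $2\cos(\pi/18)\approx1.9696$. The lower bounds use no complexity assumption.

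**KEYWORDS**

dispersion problem, extended formulation, integrality gap, location science, semidefinite relaxation, valid inequalities

## 1 | INTRODUCTION

Dispersion problems ask for a selection of elements that lie far from each other. In the *capacitated dispersion problem* (CDP), we are given a set $V$ of $n$ nodes, capacities $c_i>0$, symmetric distances $d_{ij}$ and a demand $B$. The goal is to select nodes of total capacity at least $B$ so that the smallest distance between two of them is as large as possible. We denote the optimal value by OPT.

The problem was introduced in [17], where a 2-approximation algorithm for metric instances was given. In general metrics this factor cannot be improved unless P = NP [16]. Integer programming models for the uncapacitated version appear in [10, 19], and for the CDP in [15].

The closest work to ours is that of Landete, Peiró and Yaman [11]. They strengthen the Kuby, edge and telescopic formulations to models $KV$, $EV$ and $TV$, and the last two further to $EV^+$ and $TV^+$. Each model has an objective variable $m$ and node variables $x$. Writing $P_F$ for the LP relaxation of $F$, their main comparison is
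$$\operatorname{Proj}_{m,x}P_{TV}\subseteq\operatorname{Proj}_{m,x}P_{EV}=P_{KV}.$$
This orders the LP bounds but does not relate them to OPT. Our first result extends the chain to a formulation that has a guarantee.

**Theorem 1.** *There is a formulation $TB$ of the CDP with $O(n^3)$ variables and constraints such that the following hold.*

*(a) On every instance, when all models use the same valid bounds on OPT,*
$$\operatorname{Proj}_{m,x}P_{TB}\subseteq\operatorname{Proj}_{m,x}P_{TV^+}\subseteq\operatorname{Proj}_{m,x}P_{TV}\subseteq\operatorname{Proj}_{m,x}P_{EV^+}\subseteq P_{KV}.$$

*(b) On every metric instance, the LP bound of $TB$ is at most $2\,\mathrm{OPT}$.*

*(c) There are instances on a line, with unit capacities and arbitrarily large $n$, on which the LP bound of $TB$ equals OPT while that of $TV^+$ is at least $(n/8)\,\mathrm{OPT}$. This remains so after the bound-tightening procedures of [11].*

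The ingredients of $TB$ are known. The ball inequalities, and their rounding with factor 2 at a fixed distance threshold, come from work on fair diversification [1, 13]. We combine them with the telescopic variables by disjunctive programming [3], and we round greedily as in [17].

Our main result limits any further improvement. It concerns *capacity-independent* relaxations, defined in Section 2. They may use any auxiliary variables and depend on the distances in any way, but they use $c$ and $B$ only in the demand constraint. The guarantee of $TB$ comes from such a relaxation.

**Theorem 2.** *There is a constant $\delta>0$ with the following property. Consider either*

*(a) the plane with the $\ell_1$ distance and a fixed $\gamma<2$, or*

*(b) the Euclidean plane and a fixed $\gamma<2\cos(\pi/18)$.*

*For infinitely many $n$, there is a set of $n$ points on which every capacity-independent linear or semidefinite relaxation with gap at most $\gamma$ has size at least $2^{n^\delta}$.*

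Within this class and at polynomial size, the factor 2 is therefore optimal for metric instances. It is within 1.6% of optimal for planar Euclidean instances, the geometric case tested in [11].

A natural source of such bounds would be the stable set polytopes of cubic planar graphs [2]. However, among three points in a Euclidean unit ball, two are at distance at most $\sqrt3$, so a direct embedding of those graphs stops at $\sqrt3$. We use matchings instead. Matching polytopes of complete graphs have no small linear [18] or semidefinite [14] formulation, whereas perfect matchings in planar graphs have a compact one [4]. We prove in full the bound for planar graphs that our reduction needs.

Section 2 contains general results, Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 | GENERAL RESULTS

We assume that $\max_i c_i<B\le\sum_i c_i$. Let $D_1<\dots<D_K$ be the distinct distances, and write $x(S)=\sum_{i\in S}x_i$. A set is *$D$-separated* if its pairwise distances are at least $D$. Define the balls
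$$N_k(i)=\{i\}\cup\{j\ne i:d_{ij}<D_k/2\}.$$
In a metric, a $D_k$-separated set has at most one node in each $N_k(i)$.

**Proposition 1.** *If $x\ge0$, $c^\top x\ge B$ and $x(N_k(i))\le1$ for all $i\in V$, then $\mathrm{OPT}\ge D_k/2$.*

*Proof.* Select a remaining node $i$ of largest capacity, delete $N_k(i)$, and repeat until no node remains. The selected set $S$ is $D_k/2$-separated. Each node $j$ lies in $N_k(i)$ for some $i\in S$ with $c_i\ge c_j$. Hence
$$B\le c^\top x\le\sum_{i\in S}c_i\,x(N_k(i))\le c(S).\qquad\blacksquare$$

A *lift of order $r$* of a convex set represents it as an affine image of an affine section of the cone of $r\times r$ positive semidefinite (PSD) matrices. A linear extended formulation of a polytope with $r$ inequalities is a special case.

**Definition 1.** A *capacity-independent relaxation* on $(V,d)$ is a family of convex sets $Q_1,\dots,Q_K\subseteq[0,1]^V$ that do not depend on $c$ or $B$. Each $Q_k$ must contain the incidence vector of every $D_k$-separated set with at least two nodes. The bound of the relaxation is
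$$\mathrm{UB}_Q(c,B)=\max\{D_k:\ c^\top x\ge B\text{ for some }x\in Q_k\}.$$
Its *gap* is the supremum of $\mathrm{UB}_Q/\mathrm{OPT}$ over $c$ and $B$. Its *size* is the least $r$ such that every $Q_k$ has a lift of order $r$.

**Corollary 1.** *On every metric, the sets $Q_k=\{x\ge0:x(N_k(i))\le1\ \forall i\}$ form a capacity-independent relaxation of size at most $2n$ and gap at most 2.*

*Remark 1.* Take the basic Kuby, edge or telescopic model, and add any variables and constraints that are valid without the demand constraint. Deleting the demand constraint, imposing $m\ge D_k$ and projecting onto $x$ gives sets $Q_k$ as in Definition 1. The relaxation bound of the model is at least $\mathrm{UB}_Q$, so Theorem 2 applies to it.

Inequalities computed from the capacities, such as (5) and (6) below, fall outside Definition 1. Some restriction of this kind is necessary, since otherwise the single inequality $m\le\mathrm{OPT}$ would close the gap.

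## 3 | FORMULATIONS AND VALID INEQUALITIES

### 3.1 | Telescopic and edge formulations

We first recall the models of [11]. Let $\underline D\le\mathrm{OPT}\le\overline D$ be distance values. Let $\theta_j=D_{k_j}$ be the largest distance such that $j$, together with the nodes at least that far from $j$, covers the demand. Set $u_0=0$ and $u_K=1$. Formulation $TV^+$ maximizes $m$ over binary $x$ and $u$ subject to
$$m\le D_K-\sum_{k<K}(D_{k+1}-D_k)u_k,\tag{1}$$
$$c^\top x\ge B,\tag{2}$$
$$x_i+x_j\le1+u_k\quad\text{if }d_{ij}=D_k,\tag{3}$$
$$u_{k-1}\le u_k\quad\forall k,\tag{4}$$
$$x_j\le u_{k_j}\quad\forall j,\tag{5}$$
$$x(C)\le\sum_{j\in C}u_{k_j}+u_{k_C}-u_{\min_{j\in C}k_j}\quad\forall C\subseteq V,\ |C|=2.\tag{6}$$
The index $k_C$ is defined in [11, Proposition 15], and its value plays no role here. The model also fixes $u_k=1$ if $D_k\ge\overline D$, $u_k=0$ if $D_k<\underline D$, and $x_j=0$ if $\theta_j<\underline D$. Dropping (6) gives $TV$.

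Formulation $EV^+$ has binary variables $y_{ij}\ge x_i+x_j-1$ in place of $u$. It fixes $x_j$ and all $y_{ij}$ to zero if $\theta_j<\underline D$, and it fixes $y_{ij}=0$ if $d_{ij}<\underline D$. Apart from (2), its remaining constraints have the form
$$m\le\overline D-\sum_{l=1}^q(s_{l-1}-s_l)a_l,\qquad\overline D=s_0\ge s_1\ge\dots\ge s_q,\tag{7}$$
where $q\ge0$ and each $(s_l,a_l)$ is a pair $(\theta_j,x_j)$ or $(d_{ij},y_{ij})$.

**Proposition 2.** $\operatorname{Proj}_{m,x}P_{TV}\subseteq\operatorname{Proj}_{m,x}P_{EV^+}$.

*Proof.* Let $(m,x,u)\in P_{TV}$ and put $y_{ij}=(x_i+x_j-1)^+$. The fixings of $EV^+$ follow from those of $TV$ and (3). Define $f(s)=u_k$, where $k$ is the largest index with $D_k\le s$. This function is nonnegative and nondecreasing, and (1) reads $m\le\overline D-\int_{D_1}^{\overline D}f$.

By (3) and (5), $a_l\le f(s_l)$. Thus $(s_{l-1}-s_l)a_l\le\int_{s_l}^{s_{l-1}}f$, and summing over $l$ gives (7). ∎

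**Example 1.** Let $V=\{1,\dots,4s\}$ with $s\ge2$, and take $d_{ij}=|i-j|$, $c_i=1$ and $B=2s$. Then $\mathrm{OPT}=2$. Every node has at least $2s+1$ nodes at distance at least $s$, so $\theta_j\ge s$ for all $j$.

Set $m=s$ and $x_j=1/2$ for all $j$. Set $u_k=1$ if $D_k\ge s$, and $u_k=0$ otherwise. This point lies in $P_{TV^+}$ whenever $\overline D\ge s$. It even satisfies (6) for all $|C|\ge2$, because the right-hand side is at least $|C|-1\ge|C|/2$.

The initial upper bounds of [11] are at least $\min_j\theta_j\ge s$. Each later update replaces $\overline D$ by an LP bound, possibly rounded down to a distance value. By Proposition 2 and the comparisons in [11], these updates preserve $\overline D\ge s$. The LP bound therefore stays at least $s=(n/8)\,\mathrm{OPT}$.

### 3.2 | Ball formulation

The difference $\lambda_k=u_k-u_{k-1}$ indicates that the objective value is $D_k$. We have $\lambda\ge0$ and $\sum_k\lambda_k=1$, and (1) reads $m\le\sum_kD_k\lambda_k$. Formulation $TB$ adds to $TV^+$ continuous vectors $x^1,\dots,x^K$ and the constraints
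$$x=\sum_kx^k,\qquad0\le x_i^k\le\lambda_k\quad\forall i,k,\tag{8}$$
$$c^\top x^k\ge B\lambda_k\quad\forall k,\tag{9}$$
$$x^k(N_k(i))\le\lambda_k.\tag{10}$$
We impose (10) whenever all distances between distinct nodes of $N_k(i)$ are below $D_k$. In a metric, this holds for all $i$ and $k$.

*Proof of Theorem 1.* We have added $O(nK)=O(n^3)$ variables and constraints. A feasible set with dispersion $D_l\in[\underline D,\overline D]$ gives a solution of $TV^+$ with $\lambda_l=1$. Setting $x^l=x$ and all other $x^k=0$ extends it to $TB$. Hence $TB$ is a correct formulation.

Part (a) follows from the construction, Proposition 2, and the equality $\operatorname{Proj}_{m,x}P_{EV}=P_{KV}$ of [11, Proposition 9].

For (b), take a point of $P_{TB}$ and the largest $k$ with $\lambda_k>0$. Then $m\le D_k$. Proposition 1, applied to $x^k/\lambda_k$, gives $D_k\le2\,\mathrm{OPT}$.

For (c), use Example 1. If $D_k\ge3$, then $\lceil4s/3\rceil<2s$ of the balls $N_k(i)$ cover $V$. Constraints (9) and (10) then force $\lambda_k=0$, so $m\le2$. ∎

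## 4 | LOWER BOUNDS ON THE SIZE OF RELAXATIONS

### 4.1 | From matchings to dispersion

Let $P(H)$ be the convex hull of the incidence vectors of all matchings of a graph $H$. We prove the following auxiliary statement in Sections 4.2 to 4.4.

**Proposition 3.** *For every large $t$, there is a planar graph $H$ of maximum degree three with $t^{O(1)}$ nodes such that every lift of $P(H)$ has order $2^{\Omega(t)}$.*

An *expansion* $H'$ of $H$ replaces each edge by a path of odd length and doubles some inner edges of these paths. Suppose that a matching of $H'$ covers all subdivision nodes. On each path it then uses either all odd positions or all even positions. The paths of the first kind form a matching of $H$, which we say it *represents*.

We will place the edges of $H'$ as points in the plane. The two copies of a doubled edge allow a selected point to lean away from another selected point.

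**Proposition 4.** *Fix $\alpha<2$ for the $\ell_1$ distance, or $\alpha<2\cos(\pi/18)$ for the Euclidean distance. Let $H$ be planar, with $N$ nodes and maximum degree three. Then $H$ has an expansion $H'$ with $O(N^2)$ edges, all of whose paths have length at least seven, and the edges of $H'$ can be placed as distinct points in the plane so that:*

*(i) edges with a common node are at distance at most 1;*

*(ii) every matching of $H$ is represented by an $\alpha$-separated matching of $H'$.*

*Proof.* By [20], $H$ has a crossing-free drawing in an $O(N)\times O(N)$ grid, with nodes at grid points and edges along grid lines. We will scale it by a large constant $\mu$. Terms $o(1)$ refer to $\mu\to\infty$ and are uniform in $H$. For fixed $\mu$, the total length of the drawing is $O(N^2)$.

*The $\ell_1$ distance.* On each scaled edge, put the first and last points at distance $1/2$ from its ends. Divide the part between them into an even number of equal steps, of length between $1-o(1)$ and 1. Property (i) is immediate. For nearby points, the $\ell_1$ distance equals the distance along the drawing. Points of disjoint edges of $H'$ are therefore at distance at least $2-o(1)$, which gives (ii).

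*The Euclidean distance.* Before scaling, redraw the disk of radius $1/3$ around each grid point. Make the bends smooth, and let the edges leave each node along straight rays at mutual angles of $120^\circ$. Finitely many local pictures suffice. After scaling, the curvature is $o(1)$. Any two points of the drawing within distance 3 of each other then lie on one short arc or on the rays of one node.

At each end of each edge, place points as follows.

- The first point $p$ is on the ray, at distance $1/\sqrt3$ from the node.
- The third point $p'$ is on the ray, at distance $2\cos10^\circ$ beyond $p$.
- The second edge is doubled. Its copies are the two points at distance 1 from both $p$ and $p'$. Seen from $p$, they lie $10^\circ$ to either side of the ray.

Divide the arc between the two third points into an even number of equal steps, of length between $1-o(1)$ and 1. The first points at a node are at mutual distance 1, and the two copies of a doubled edge are at distance $2\sin10^\circ<1$. Thus (i) holds.

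Given a matching $M$ of $H$, select the odd positions on the paths of $M$ and the even positions on the other paths. At each node, at most one first point $\tilde p$ is selected. If there is one, use on each other ray the copy of the second edge that is farther from $\tilde p$. Otherwise use either copy.

On a single path, the first and third points are $2\cos10^\circ$ apart. The second and fourth are at least $\cos10^\circ+1-o(1)$ apart. All other selected pairs are at least $2-o(1)$ apart.

It remains to check different rays of one node. Let $q$ be a selected second point, and let $p$ be the first point of its ray. The segment from $p$ to $\tilde p$ makes an angle of $150^\circ$ with that ray. Our choice of $q$ gives $\angle\tilde ppq=160^\circ$, so
$$|\tilde p-q|=2\sin80^\circ=2\cos10^\circ.$$
Any other selected pair subtends an obtuse angle at the node. Either both of its points are more than $1.5$ from the node, or one is more than $2.5$ from it. Their distance therefore exceeds 2. This proves (ii) for large $\mu$. ∎

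*Proof of Theorem 2.* Choose $\alpha>\max\{\gamma,1\}$ in the range of Proposition 4, and apply that proposition to the graph of Proposition 3. This gives $n=t^{O(1)}$ points. Let $Q$ have gap at most $\gamma$ on these points, and let $D_k$ be the smallest distance that is at least $\alpha$.

We claim that $Q_k\subseteq P(H')$. Otherwise, since $P(H')$ is down-closed, there are $x\in Q_k$ and $c\ge0$ such that $c^\top x$ exceeds the capacity of every matching of $H'$. After a small perturbation, $c>0$. Put $B=c^\top x$, so that $\max_ic_i<B\le c(V)$. No matching covers this demand, so $\mathrm{OPT}\le1$ by (i). But $\mathrm{UB}_Q\ge\alpha>\gamma$, a contradiction.

Intersect $Q_k$ with the equations stating that each subdivision node is covered, and project onto the first edge of each path. These equations define a face of $P(H')$, so the image is contained in $P(H)$. By (ii), the image contains every matching of $H$. It therefore equals $P(H)$, and the size of $Q$ is $2^{\Omega(t)}$. This is at least $2^{n^\delta}$ for an absolute $\delta>0$ and all large $t$. ∎

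### 4.2 | A planar parity network

The proof of Proposition 3 follows the scheme used for complete graphs in [14]. An inconsistent parity system is encoded by groups of nodes. One averages over the internal configurations of the groups and then applies a functional of Grigoriev's type [9]. The use of such functionals against semidefinite lifts goes back to [12]. We claim no novelty for this scheme or for Propositions 6 and 7. Our groups must be planar, so we give all details.

Consider the $t\times t$ grid graph. Call its vertices *sites*, and split them into *white* and *black* as on a chessboard. Fix bits $\tau_v$ with odd sum. Let $Z_v$ be the set of assignments of bits to the edges at $v$ whose sum is $\tau_v$ modulo 2, so $|Z_v|\le8$. For $z\in Z=\prod_vZ_v$, define
$$h(z)=\#\{e=vw:z_{v,e}\ne z_{w,e}\}-1.$$

**The network.** Put $\kappa=t^{13}$ and $\ell=3t+1$. Draw each site as a square crossed by horizontal and vertical *lines*. Use $\kappa$ lines in each direction for a white site and $\kappa^2$ for a black site. The ends of the lines are called *ports*. The lines divide each other into segments and divide the square into regions.

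Replace each segment by a *chain*: a path $p_0,\dots,p_\ell$ in which each edge is completed to a triangle by a new node. Let $W_v$ be the set of all nodes in the chains of $v$. Each triangle meets at most four others. In each region, add a *hub* adjacent to all nodes of $W_v$ on the boundary of that region.

For each grid edge, consider the two facing sides of its squares. Join the $i$th white port to the $i$th group of $\kappa$ consecutive black ports. We call these $\kappa^2$ edges *links*. The resulting network is planar.

**The graph $H$.** Replace each network node of degree $g$ by a gadget consisting of a path on $2g$ nodes and $g$ terminals. The $i$th terminal is adjacent to path nodes $2i-1$ and $2i$, and it receives the $i$th network edge in cyclic order. If necessary, extend the path by one node, so that hub gadgets have even order and all other gadgets have odd order.

The graph $H$ is planar, has maximum degree three, and has $N=t^{O(1)}$ nodes. After the deletion of any set of terminals, a gadget still has a Hamiltonian path.

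**A random experiment.** Given $z\in Z$, make the following choices with independent randomness.

1. For each grid edge, choose one link uniformly. Its ends are called *pointers*.
2. In each $W_v$, color the non-pointers with 0 and 1, uniformly subject to an even sum. Give the pointer of edge $e$ the color $z_{v,e}$. Call the resulting coloring $\omega_v$.
3. Each non-pointer picks one of its triangles uniformly. A triangle is *active* if all three of its nodes pick it. Active triangles are disjoint.
4. In each active triangle, choose uniformly a pair of nodes of equal color, and call it *hidden*. All non-pointers outside hidden pairs are *revealed*.

The *view* $\xi_v$ lists the pointers, active triangles and hidden pairs of $v$, together with the colors of its revealed nodes. The law of $\xi=(\xi_v)_v$ does not depend on $z$. The coloring $\omega_v$ belongs to the set $Y_v$ of colorings of $W_v$ with parity $\tau_v$.

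Call $\xi$ *good* if every chain has a revealed node $p_i$ of color 1 with $0<i<\ell$. A node $p_i$ of color 1 is revealed if the other four nodes of its two triangles have color 0. For $i=2,5,\dots,3t-1$, these color patterns are independent and each has probability $1/32$. There are at most $4t^2\kappa^4$ chains. Hence, for large $t$,
$$\eta:=\Pr[\xi\text{ is good}]\ge1-4t^2\kappa^4(31/32)^t\ge1/2.$$

**Matchings and odd sets.** Let $\xi$ be good. In each site, the hubs and the revealed nodes of color 1 induce a connected graph. The number of these revealed nodes is even. So this graph contains an edge set whose odd-degree nodes are exactly these revealed nodes.

Take these edge sets, the edges joining hidden pairs, and the chosen links. In $H$ they form a matching. Extend it along a Hamiltonian path of the uncovered part of each gadget. By parity, the resulting matching $M(\xi)$ leaves nodes exposed only in gadgets of revealed nodes of color 0.

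For $\omega\in\prod_vY_v$, let $U(\omega)$ be the union of the gadgets of all hubs and all nodes of color 1. It has odd order. Thus
$$S(\xi,\omega)=|U(\omega)|-1-2\,|M(\xi)\cap E(U(\omega))|\in[0,N]$$
is the slack of a valid inequality of $P(H)$ at $M(\xi)$.

Suppose that $(\xi,\omega)$ comes from the experiment and $\xi$ is good. Then $M(\xi)$ covers $U(\omega)$. Its edges leaving $U(\omega)$ are exactly the chosen links whose ends have different colors. Therefore
$$S(\xi,\omega)=h(z).\tag{11}$$

### 4.3 | Three estimates

Fix a site $v$. If it is black, condition on all white pointers. In either case, each pointer of $v$ is uniform among $\kappa$ ports on distinct lines. For $g:Y_v\to\mathbb R$ and $\zeta\in Z_v$, let
$$(A_\zeta g)(\xi_v)=\mathbb E[g(\omega_v)\mid\xi_v]$$
in the experiment with $z_v=\zeta$. Let $\bar A$ be the average of the $A_\zeta$. We use $L^2$ norms with respect to the uniform law on $Y_v$ and the law of $\xi_v$.

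**Proposition 5.** *We have $\|\bar A\|\le1$ and $\|A_\zeta-\bar A\|=O(\kappa^{-1/2})$, with an absolute implied constant.*

*Proof.* Draw $\zeta$ uniformly. Then $\zeta$ is independent of $\xi_v$. Given the pointers and the active triangles, $\omega_v$ is uniform on $Y_v$. So $\bar A$ is a conditional expectation, and $\|\bar A\|\le1$.

Expand $g=\sum_X\hat g_X\chi_X$ in the orthonormal basis $\chi_X(\omega)=(-1)^{\omega(X)}$, where $X\subseteq W_v$ runs over one set from each complementary pair. We say that $X$ *splits* a set if it contains some but not all of its elements.

Fix the pointers and the active triangles. Averaging over the pointer colors removes exactly the terms for which $X$ splits the set of pointers. Let $g^\perp$ be the sum of these terms. Then
$$(A_\zeta-\bar A)g=\mathbb E[g^\perp\mid\xi_v,\zeta].$$
The mean square of this function is $\langle g^\perp,\prod_TP_T\,g^\perp\rangle$. Here $T$ runs over the active triangles, and $P_T$ chooses a hidden pair in $T$ and then resamples the colors of $T$ given the view.

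On the colorings $000,110,101,011$, and likewise on their complements,
$$P_T=\frac14\begin{pmatrix}1&1&1&1\\1&3&0&0\\1&0&3&0\\1&0&0&3\end{pmatrix}.$$
The eigenvalues are $1,\frac34,\frac34,0$. Hence $0\preceq P_T\preceq\frac34I+\frac14\Pi_T$, where $\Pi_T$ averages over the colorings of $T$ with the same parity. All these operators commute. Moreover, $\Pi_T\chi_X$ is 0 if $X$ splits $T$, and is $\chi_X$ otherwise.

Let $s_X$ be the number of active triangles split by $X$. Averaging over the pointers and the active triangles gives
$$\mathbb E_\zeta\|(A_\zeta-\bar A)g\|^2\le\sum_X\hat g_X^2\ \mathbb E\big[\mathbf 1\{X\text{ splits the pointers}\}\,(3/4)^{s_X}\big].\tag{12}$$

Suppose that $X$ splits $b$ triangles in total. Then it splits at most $b$ lines, where a line is identified with the nodes of its chains. The lines of the pointers have a connected union, since they include a horizontal and a vertical line. If $X$ splits the pointers, it must therefore split one of these lines. This has probability at most $4b/\kappa$.

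Given the pointers, at least $b-4$ split triangles contain no pointer. At least $(b-4)/5$ of them are pairwise disjoint. These are active independently, each with probability at least $1/8$. The expectation on the right of (12) is thus at most
$$\frac{4b}{\kappa}\left(\frac{31}{32}\right)^{(b-4)/5}=O(1/\kappa),$$
uniformly in $b$. Since $|Z_v|\le8$, the bound for each $\zeta$ follows. ∎

Number the sites $1,\dots,\nu=t^2$, with the white sites first. A *partial assignment* $\varphi$ fixes $z_j$ at some of the sites, and $|\varphi|$ is the number of sites it fixes. We write $\varphi(z)$ for its indicator function. Linear maps act entrywise on matrix-valued functions. For such a function we put $\|\Gamma\|^2=\mathbb E\|\Gamma\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 6.** *Let $\Omega_0,\dots,\Omega_\nu$ be finite probability spaces. Let $\bar A_j$ and $A_{j,\zeta}$, for $\zeta\in Z_j$, be linear maps $L^2(\Omega_{j-1})\to L^2(\Omega_j)$ with nonnegative entries. Assume that $\|\bar A_j\|\le1$ and $\|A_{j,\zeta}-\bar A_j\|\le\rho$. For every PSD-valued function $G$ on $\Omega_0$ and every $\Lambda>0$, there is a PSD-valued function $\Gamma$ on $\Omega_\nu$, with blocks $\Gamma[\varphi,\psi]$, such that*
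$$A_{\nu,z_\nu}\cdots A_{1,z_1}G=\sum_{\varphi,\psi}\Lambda^{-|\varphi|-|\psi|}\varphi(z)\psi(z)\,\Gamma[\varphi,\psi]\quad\forall z\in Z,$$
*and $\|\Gamma\|\le(1+8\Lambda^2\rho)^\nu\|G\|$.*

*Proof.* We use a special case of the inequality of [5]: for PSD matrices $R$ and $R'$,
$$\|(R-R')^2\|_F\le\|R^2-R'^2\|_F.\tag{13}$$
To check it, diagonalize $R-R'$, with eigenvalues $e_i$. The $i$th diagonal entry of $R^2-R'^2$ is then $e_i(R+R')_{ii}$, and $(R+R')_{ii}\ge|e_i|$.

Let $C_j(z)$ be the block column with blocks $\Lambda^{-|\varphi|}\varphi(z)I$, over the partial assignments of the first $j$ sites. Starting from $\Gamma_0=G$, we construct PSD-valued functions $\Gamma_j$ with
$$A_{j,z_j}\cdots A_{1,z_1}G=C_j^\top\Gamma_jC_j.$$
Define, pointwise on $\Omega_j$,
$$R=(\bar A_j\Gamma_{j-1})^{1/2},\qquad R_\zeta=(A_{j,\zeta}\Gamma_{j-1})^{1/2}.$$
Let $W$ be the block row consisting of $R$ and the matrices $\Lambda(R_\zeta-R)$ for $\zeta\in Z_j$. Put $\Gamma_j=W^\top W$. Then $WC_j=R_{z_j}C_{j-1}$, which gives the required identity. By (13),
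$$\|\Gamma_j\|_F=\|WW^\top\|_F\le\|\bar A_j\Gamma_{j-1}\|_F+\Lambda^2\sum_\zeta\|(A_{j,\zeta}-\bar A_j)\Gamma_{j-1}\|_F.$$
Taking $L^2$ norms gives $\|\Gamma_j\|\le(1+8\Lambda^2\rho)\|\Gamma_{j-1}\|$. ∎

**Proposition 7.** *Let $t\ge3$ and $q=\lfloor(t-1)/3\rfloor$. There is a linear functional $\mathcal L$ on $\mathbb R^Z$ such that $\mathcal L(h)=-1$, $|\mathcal L(\varphi\psi)|\le1$ for all partial assignments, and the matrix $(\mathcal L(\varphi\psi))_{|\varphi|,|\psi|\le q}$ is PSD.*

*Proof.* A *character* is a function on $Z$ of the form $\pm(-1)^{\text{a sum of bits of }z}$. Up to sign, the characters form a basis of $\mathbb R^Z$. For a set $J$ of grid edges, put
$$\sigma_J=\prod_{e=vw\in J}(-1)^{z_{v,e}+z_{w,e}}.$$
This character depends exactly on the *mixed* sites, which have incident edges both inside and outside $J$. Complementing $J$ changes the sign of $\sigma_J$, because $\sum_v\tau_v$ is odd. Since the grid is connected, no third edge set gives $\pm\sigma_J$.

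Suppose that there are fewer than $t$ mixed sites. Then some row and some column contain none, and we call all such rows and columns *clean*. Every clean row meets every clean column. So the edges incident to clean rows are either all inside $J$ or all outside $J$. In the second case, call $J$ *small*. Exactly one of $J$ and its complement is small.

Set $\mathcal L(\sigma_J)=1$ for small $J$, and let $\mathcal L$ vanish on characters that are not $\pm\sigma_J$ for a small $J$. The empty set and single edges are small. As $h=\sum_e(1-\sigma_{\{e\}})/2-1$, we get $\mathcal L(h)=-1$. A product $\varphi\psi$ is either zero or an average of characters, so $|\mathcal L(\varphi\psi)|\le1$.

For the last claim, it suffices to consider the matrix $(\mathcal L(\chi\chi'))$ over characters that depend on at most $q$ sites, taken up to sign. Call $\chi$ and $\chi'$ equivalent if $\chi\chi'=\sigma_J$ for some $J$. Entries between different classes vanish.

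Within a class, fix $\chi_0$ and choose signs so that $\chi\chi_0=\sigma_{J(\chi)}$ with $J(\chi)$ small. For any $\chi$ and $\chi'$ in the class, some row avoids the at most $3q<t$ sites on which $\chi_0$, $\chi$ or $\chi'$ depends. The edges incident to that row lie outside both $J(\chi)$ and $J(\chi')$. Their symmetric difference is therefore small, and $\mathcal L(\chi\chi')=1$. The matrix is thus block diagonal with all-ones blocks. ∎

### 4.4 | Proof of Proposition 3

We use the factorization theorem of [7, 8] in the following form. If a polytope has a lift of order $r_0$, then every matrix of slacks of valid inequalities at points of the polytope has a PSD factorization of order $r\le r_0+1$. For $P(H)$, this gives PSD matrices of order $r$ with
$$S(\xi,\omega)=\operatorname{tr}\big(F(\xi)G(\omega)\big)$$
for all good $\xi$ and all $\omega\in\prod_vY_v$. Put $F(\xi)=0$ when $\xi$ is not good.

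We first rescale the factors, in the spirit of [6]. Restrict all matrices to the span of the ranges of the $G(\omega)$. Choose a matrix of maximum determinant in their convex hull. Apply a congruence that makes it the identity, and apply the inverse congruence to the $F(\xi)$. First-order optimality gives $\operatorname{tr}G(\omega)\le r$. Also, $\operatorname{tr}F(\xi)\le N$, since for good $\xi$ this trace is a convex combination of entries of $S$. Hence $\|G(\omega)\|_F\le r$ and $\|F(\xi)\|_F\le N$.

Let $\Omega_j$ be the space of tuples $(\xi_1,\dots,\xi_j,\omega_{j+1},\dots,\omega_\nu)$. The views have their law from the experiment. The colorings are uniform and independent of each other and of the views. For each value of the other coordinates, let $A_{j,\zeta}$ and $\bar A_j$ act on site $j$ as in Proposition 5. This is well defined because the white sites come first. In the experiment with input $z$,
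$$A_{\nu,z_\nu}\cdots A_{1,z_1}G=\mathbb E[G(\omega)\mid\xi].$$

Apply Proposition 6 with $\Lambda=16t^2$ and $\rho=O(t^{-13/2})$. Since $\nu\Lambda^2\rho\to0$, we have $\|\Gamma\|\le2r$ for large $t$. The matrix with entries
$$\Theta_{\varphi\psi}=\mathbb E\operatorname{tr}\big(F(\xi)\,\Gamma(\xi)[\varphi,\psi]\big)$$
is PSD, and $|\Theta_{\varphi\psi}|\le2Nr$. By (11),
$$\eta\,h(z)=\sum_{\varphi,\psi}\Lambda^{-|\varphi|-|\psi|}\Theta_{\varphi\psi}\,\varphi(z)\psi(z)\quad\forall z\in Z.$$

Apply $\mathcal L$ to both sides. The terms with $|\varphi|,|\psi|\le q$ sum to an inner product of two PSD matrices, which is nonnegative. At most $(8t^2)^j$ partial assignments fix $j$ sites, so $\sum_{|\varphi|=j}\Lambda^{-j}\le2^{-j}$. The remaining terms therefore have total absolute value at most $4\cdot2^{-q}\cdot2Nr$. It follows that
$$-\tfrac12\ge-\eta\ge-8Nr\,2^{-q}.$$
Thus $r\ge2^q/(16N)=2^{\Omega(t)}$. ∎

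## 5 | CONCLUDING REMARKS

Writing the demand and ball constraints separately for each distance value reduces the worst-case gap on metric instances from at least $n/8$ to at most 2. Among capacity-independent linear and semidefinite relaxations of polynomial size, no smaller constant is possible, even in the rectilinear plane.

Two questions remain open. In the Euclidean plane, we have only located the best factor for this class between $2\cos(\pi/18)$ and 2. In addition, our study is theoretical, and we have not tested whether the stronger bound of $TB$ compensates for its larger size in a solver.
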